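# Case-Based Optimization with Several Attributes: A Characterization of Exponential City-Block Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity function *permits learning* if some aspiration rule makes a case-based decision-maker maximize expected utility in the limit, for all utilities in $[0,1]$ with continuous means and in spite of vanishing prejudices. For a continuous symmetric similarity function on a compact set of acts, learning requires that every distribution minimizing expected similarity have full support. Under a richness condition, this is also sufficient. On a convex polytope of dimension two or more, no continuous nonincreasing function of Euclidean distance permits learning. Among continuously differentiable, nonincreasing, nonconstant functions of a norm distance, learning survives the addition of attributes if and only if similarity is, up to an affine transformation, exponential in a weighted city-block distance.

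## 1 Introduction

In the case-based decision theory of Gilboa and Schmeidler (1995, 1997), an act is judged by how well similar acts have performed relative to an aspiration level. Gilboa and Schmeidler (1996) prove that a suitable adaptation of this level produces expected utility maximization in the limit. They consider finitely many acts, no two of which are similar.

Guerdjikova (2008) shows that the shape of the similarity function matters. On the interval $[0,1]$, a concave function confines the decision-maker to the corners, whereas a sufficiently convex one allows approximately optimal behavior. Her analysis leaves open which similarity functions are compatible with optimization, and it points to convexity as the answer.

Most choices, however, involve several attributes. In this paper, I characterize the similarity functions that permit learning and apply the characterization to such choices. Similarity is continuous and symmetric throughout. Learning means that some bounded, nonnegative aspiration rule is optimal in the limit, for all utilities in $[0,1]$ with continuous means and in spite of vanishing prejudices. There are three findings:

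1. On a compact set of acts, learning requires that every distribution minimizing the expected similarity of two independent draws have full support. Under a richness condition this is sufficient, and exact optimality is attained even on a continuum.

2. On a convex polytope of dimension at least two, such as the portfolios of three assets, no nonincreasing function of Euclidean distance permits learning, however convex it is.

3. Let similarity be a continuously differentiable, nonincreasing, nonconstant function of distance in some norm. Then learning survives the addition of attributes if and only if similarity is, up to an affine transformation, $\exp(-\sum_i\lambda_i|a^i-a'^i|)$.

The last formula is Shepard's (1987) law of generalization for separable attributes. Billot, Gilboa and Schmeidler (2008) axiomatize exponential similarity in terms of predictions, for an unspecified norm. Here both the exponential and the norm are derived from the ability to learn.

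The distributions in the first finding are the maximum-diversity distributions of Leinster and Meckes (2016) and Leinster and Roff (2021). For exponential similarity on Euclidean balls, Dajani (2026) shows that they avoid a layer near the boundary. The second finding rests on a boundary effect of the same kind. These papers do not consider learning.

## 2 The Model

The framework follows Guerdjikova (2008), with a general set of acts and continuous expected utilities. The set of acts $A$ is a nonempty compact metric space. The similarity function $s:A\times A\to[0,1]$ is continuous and symmetric, with $s(a;a)=1$.

An *environment* is a measurable family $(\Pi_a)_{a\in A}$ of distributions on $[0,1]$ whose means $\mu(a)$ are continuous in $a$. Let $\mu^*=\max\mu$. In period $t=1,2,\dots$ the decision-maker chooses $a_t$ and receives a utility $u_t$, which has distribution $\Pi_{a_t}$ conditionally on the past. With aspiration level $\bar u_t$, the cumulative utility of $a$ is

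$$U_t(a)=\sum_{\tau=1}^t s(a;a_\tau)(u_\tau-\bar u_t).$$

An *aspiration rule* specifies $\bar u_t$ as a measurable function of the history, with values in some bounded interval $[0,H]$. It may depend on $A$ and $s$, but not on the environment.

A *prejudice* is a bounded, lower semicontinuous function $b:A\to[0,\infty)$. The decision-maker chooses

$$a_{t+1}\in\arg\max_{a\in A}\ \{U_t(a)-\sqrt t\,b(a)\},\qquad t=0,1,\dots\tag{1}$$

The usual case-based rule has $b=0$. The additional term is of the order of the sampling error in $U_t$, and its weight per case vanishes.

**Definition 1** An aspiration rule is *optimal* if, for every environment, every prejudice and every way of breaking ties,

$$\frac1t\sum_{\tau=1}^t\mu(a_\tau)\to\mu^*\quad\text{almost surely.}\tag{2}$$

The function $s$ *permits learning* on $A$ if some aspiration rule is optimal.

For finite $A$, (2) says that the best acts are chosen with frequency one. Allowing for prejudices strengthens the positive results below and weakens the negative ones. Proposition 4 gives a negative result without them.

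## 3 Learning with an Arbitrary Similarity Function

For a finite signed measure $\sigma$ on $A$, define its *potential* and its *energy* by

$$S\sigma(a)=\int s(a;a')\,d\sigma(a'),\qquad E(\sigma)=\int S\sigma\,d\sigma .$$

A probability measure is *most diverse* if it minimizes $E$ among probability measures. Such a measure exists by compactness. The relevant condition is:

**(D)** Every most diverse measure has full support in $A$.

Call $s$ *rich* if the linear span of the functions $s(\cdot;a)$ is dense in $C(A)$. Equivalently, by the Hahn–Banach theorem, $S\sigma=0$ implies $\sigma=0$.

**Proposition 1**

(i) *If $s$ permits learning on $A$, then* (D) *holds.*

(ii) *If $s$ is rich and* (D) *holds, then $s$ permits learning on $A$.*

A dissatisfied decision-maker turns to the act least similar to her disappointments. This tends to spread her disappointments in a most diverse way, and (D) ensures that no region is skipped.

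For finite $A$, (D) holds exactly when the similarity matrix is positive definite and its inverse has positive row sums (Leinster and Meckes 2016, Section 11). Richness is then automatic. For a strictly concave, decreasing function of distance on $[0,1]$, every probability measure has a strictly concave potential. Most diverse measures then sit on the corners, so no aspiration rule is optimal.

Part (ii) is proved with a simple rule. Let $Y_t=\frac1t\sum_{\tau\le t}u_\tau$, fix $\bar u_0\in[0,2]$, and set

$$\bar u_t=\min\Big\{\bar u_{t-1}+\frac1{t\ln(t+1)}\ ;\ Y_t+h_t\Big\},\tag{3}$$

where $h_t\in(0,1]$ and $th_t$ is nondecreasing. The rule is ambitious in that aspirations creep upwards. It is realistic in that they never exceed average performance by more than $h_t$.

**Proposition 2** *Let $s$ be rich and let* (D) *hold.*

(i) *If $h_t=h$ is constant, then under* (3), *for every environment, prejudice and tie-breaking,*

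$$\liminf_{t\to\infty}\frac1t\sum_{\tau\le t}\mu(a_\tau)\ge\mu^*-h\quad\text{almost surely.}$$

(ii) *There is a sequence $h_t\to0$, depending only on $A$ and $s$, for which* (3) *is optimal.*

## 4 Learning with a Distance-Based Similarity Function

Acts are now vectors of attributes $a=(a^1,\dots,a^d)$, and $e_i$ denotes the $i$-th coordinate vector. A *box* is a product of compact intervals, some of which may be single points.

**Assumption 1** For some norm, $s(a;a')=f(\|a-a'\|)$. The function $f:[0,\infty)\to[0,1]$ is continuous, nonincreasing and nonconstant, with $f(0)=1$.

**Proposition 3** *Let Assumption 1 hold, and let $A\subset\mathbb R^d$, $d\ge2$, have nonempty interior. Suppose that the norm is Euclidean and $A$ is a convex polytope, or that the norm is $\ell_p$ with $1<p<\infty$ and $A$ is a box. Then $s$ does not permit learning on $A$.*

An act just inside a facet is more similar to the bulk of past disappointments than the neighboring act on the facet. On an interval, this can be offset by disappointments accumulated at the endpoint. A facet has too many points for that.

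For differentiable $f$, the failure can be exhibited without prejudices or special tie-breaking. Let $X_t$ be the highest average utility obtained from any single act up to period $t$.

**Proposition 4** *In the Euclidean case of Proposition 3, let $f\in C^1[0,\infty)$ with $f'<0$ on $(0,\infty)$, and let $b=0$. There is a nonempty open set $O\subset A$, depending only on $A$ and $f$, such that $a_{t+1}\notin O$ whenever $\bar u_t>X_t$.*

Suppose, for instance, that acts outside $O$ yield $0$ and some act in $O$ yields $1$. A decision-maker who starts outside $O$ and has positive aspirations then earns $0$ forever.

Only one kind of norm can avoid failure on all boxes.

**Proposition 5** *Let Assumption 1 hold with $f\in C^1[0,\infty)$. If $s$ permits learning on every box in $\mathbb R^d$, then the norm is a weighted city-block norm:*

$$\|a\|=\sum_{i=1}^d\|e_i\|\,|a^i|.$$

## 5 Introducing New Attributes

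Regard $\mathbb R^d$ as a subspace of $\mathbb R^{d+1}$, and let the norm be defined on the union of these spaces. The space $\mathbb R^0$ consists of one act, for which learning is trivial.

**Definition 2** Learning *survives the addition of attributes* if the following holds for every $d\ge0$. Whenever $s$ permits learning on a compact set $A\subset\mathbb R^d$, it permits learning on $A\times B$ for every nonempty compact $B\subset\mathbb R$.

Thus, a decision-maker who can solve a problem should still be able to solve it when she gains control of one more variable. The next proposition is the main result.

**Proposition 6** *Let Assumption 1 hold. Suppose that $f\in C^1[0,\infty)$, or that the norm is $\ell_p$ with $1\le p<\infty$. Learning survives the addition of attributes if and only if*

$$s(a;a')=\alpha+(1-\alpha)\exp\Big(-\sum_i\lambda_i|a^i-a'^i|\Big)\tag{4}$$

*for some $\alpha\in[0,1)$ and $\lambda_i>0$. In that case, rule* (3) *with $h_t=1/\sqrt{\ln(t+2)}$ is optimal on every box in every dimension.*

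The constant $\alpha$ is inessential, since it contributes equally to the cumulative utilities of all acts.

The reason for the exponential is as follows. Learning on all boxes forces $f$ to be a mixture of exponentials. A difference in a new attribute lengthens distances, which shifts weight to the slowly decaying components of the mixture. Acts then look more alike in the old attributes, and an act that was barely distinctive enough to be explored drops out. Only a single exponential is immune to this effect.

## 6 Conclusion

With several attributes, convexity of a distance-based similarity function does not ensure learning. Under the assumptions of Proposition 6, the ability to keep learning as attributes are added determines both the metric and the rate of decay, up to the weights of the attributes.

Two questions are not settled here. One is whether richness can be dropped from Proposition 1 for infinite $A$. The other is whether learning on boxes of all dimensions already implies (4). The proof of Proposition 6 also uses finite sets that are not products.

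## Appendix

Parts (i) and (iii) of the following lemma are standard in potential theory. Part (ii) extends a fact proved for finite sets by Leinster and Meckes (2016). Write $\delta_a$ for the unit mass at $a$.

**Lemma 7** *Let $\nu$ be most diverse and $\kappa=E(\nu)$.*

(i) *$S\nu\ge\kappa$, with equality on the support of $\nu$.*

(ii) *Let* (D) *hold and let $A$ have at least two elements. Then $S\nu\equiv\kappa<1$, and there is a continuous map $\psi$ from $A$ to the unit sphere of a Hilbert space such that*

$$s(a;a')=\kappa+(1-\kappa)\langle\psi(a),\psi(a')\rangle,\qquad\int\psi\,d\nu=0.$$

*In particular, $E(\sigma)\ge0$ for all signed measures $\sigma$.*

(iii) *Suppose that $E(\sigma)>0$ for all $\sigma\ne0$, and that some finite positive measure with full support has constant potential. Then $s$ is rich and* (D) *holds.*

**Proof.** (i) Differentiating $E((1-\varepsilon)\nu+\varepsilon\delta_a)$ at $\varepsilon=0$ gives $S\nu(a)\ge\kappa$. Equality on the support follows from $\int S\nu\,d\nu=\kappa$.

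(ii) By (i), $S\nu\equiv\kappa$. Point masses are not most diverse, so $\kappa<1$. Let $\sigma$ have a bounded density with respect to $\nu$, and put $\sigma_0=\sigma-\sigma(A)\nu$. For small $\varepsilon$, the measure $\nu+\varepsilon\sigma_0$ is a probability measure with energy $\kappa+\varepsilon^2E(\sigma_0)$. Hence

$$E(\sigma)-\kappa\,\sigma(A)^2=E(\sigma_0)\ge0 .$$

Normalized restrictions of $\nu$ to small balls approximate any point mass, so the inequality extends to finitely supported $\sigma$. Thus $(s-\kappa)/(1-\kappa)$ is a positive semidefinite kernel with unit diagonal, which yields $\psi$. Finally, $|\int\psi\,d\nu|^2=(E(\nu)-\kappa)/(1-\kappa)=0$.

(iii) If $S\sigma=0$, then $E(\sigma)=0$ and so $\sigma=0$. Normalize the given measure to a probability measure $\nu'$. Every probability measure $\pi$ satisfies $E(\pi)=E(\nu')+E(\pi-\nu')$. Therefore $\nu'$ is the only most diverse measure. ∎

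### Proof of Proposition 1

Part (ii) follows from Proposition 2. For part (i), suppose that a most diverse measure $\nu$ has support $K\ne A$. Step 1 constructs a sequence of acts in $K$ by greedy energy minimization. Step 2 shows that the decision-maker may follow it under any aspiration rule.

**Step 1**

Take $a_1\in K$. Given $a_1,\dots,a_t$, put $V_t=\sum_{\tau\le t}s(\cdot;a_\tau)$ and let $a_{t+1}$ minimize $V_t$ on $K$. By Lemma 7(i),

$$V_t(a_{t+1})\le\int V_t\,d\nu=t\kappa .$$

The empirical distribution $\pi_t$ of $a_1,\dots,a_t$ therefore satisfies

$$t^2E(\pi_t)=t+2\sum_{\tau<t}V_\tau(a_{\tau+1})\le t+t^2\kappa .$$

For any $a\in A$ and $\theta>0$, minimality of $\kappa$ gives

$$\kappa(1+\theta)^2\le E(\pi_t+\theta\delta_a)\le\kappa+\frac1t+\frac{2\theta}tV_t(a)+\theta^2 .$$

Taking $\theta=t^{-1/2}$ yields

$$V_t(a)\ge t\kappa-\sqrt t\ge V_t(a_{t+1})-\sqrt t.\tag{5}$$

**Step 2**

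Consider an aspiration rule with values in $[0,H]$. Let $a$ yield $\min\{1;\operatorname{dist}(a,K)\}$ with certainty. Let $b=0$ on $K$ and $b=H$ elsewhere. Along the sequence of Step 1 all utilities are zero, so $U_t=-\bar u_tV_t$. By its construction and by (5), the sequence satisfies (1). Since $\mu^*>0$, (2) fails. ∎

### Proof of Proposition 2

Assume that $A$ has at least two elements, and take $\nu,\kappa,\psi$ from Lemma 7. Note that $\bar u_t\in[0,2]$. Call period $t$ *binding* if $\bar u_t=Y_t+h_t$.

Step 1 establishes an estimate valid on every path. Step 2 deduces that in binding periods disappointment is distributed approximately like $\nu$. Step 3 shows that this requires an aspiration level almost as high as $\mu^*$.

If the aspiration level were constant and all outcomes disappointing, Step 1 would reduce to the usual norm estimate for kernel herding (see Chen, Welling and Smola 2010). The function $\Lambda_t$ below accommodates satisfactory outcomes and the re-evaluation of old cases.

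**Step 1**

Put $\tilde b=b/(1-\kappa)$ and $\bar b=\sup\tilde b$. Define $Z_0=0$, $D_0=0$ and

$$Z_t=\sum_{\tau\le t}(u_\tau-\bar u_t)\psi(a_\tau),\qquad D_t=t(Y_t+h_t-\bar u_t)\in[0,2t].$$

By (1), $a_{t+1}$ maximizes $\langle Z_t,\psi(a)\rangle-\sqrt t\,\tilde b(a)$. Let

$$\Lambda_t(Z,D)=\min_{a\in A,\ 0\le c\le D}\Big\{|Z-c\psi(a)|^2+2c\sqrt t\,\tilde b(a)\Big\},\qquad L_t=\Lambda_t(Z_t,D_t).$$

Since $|\psi|=1$, expanding the square shows that the minimum defining $L_t$ is attained at $a=a_{t+1}$ and some $c\in[0,D_t]$. Fix this pair and set

$$x=u_{t+1}-\bar u_t\in[-2,1],\qquad y=(t+1)(Y_{t+1}+h_{t+1}-\bar u_t).$$

Because $th_t$ is nondecreasing, $y\ge D_t+x\ge c+x$.

Consider first the provisional aspiration level $u'=\min\{\bar u_t;Y_{t+1}+h_{t+1}\}$. With $u'$ in place of $\bar u_{t+1}$, the quantities $Z_{t+1}$ and $D_{t+1}$ become

$$Z'=Z_t+x\psi(a)+y^-\bar\psi,\qquad D'=y^+,$$

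where $y^\pm=\max\{\pm y;0\}$ and $\bar\psi=\frac1{t+1}\sum_{\tau\le t+1}\psi(a_\tau)$.

If $c+x\ge0$, then $y^-=0$ and $c+x\le D'$. The pair $(a,c+x)$ and the bound $c\le2t$ give

$$\Lambda_{t+1}(Z',D')\le L_t+2\bar bc(\sqrt{t+1}-\sqrt t)+2\bar b\sqrt{t+1}\le L_t+4\bar b\sqrt{t+1}.$$

If $w=-(c+x)>0$, then $y^-\le w$ and $c+w\le2$. Write

$$Z'=Z_t-c\psi(a)+v,\qquad v=y^-\bar\psi-w\psi(a),\qquad|v|\le2w .$$

Let $M=\max_{a'}\langle Z_t,\psi(a')\rangle$. Then $M\ge0$, because $\int\psi\,d\nu=0$. Also $\langle Z_t,\psi(a)\rangle\ge M-\bar b\sqrt t$. Hence

$$\langle Z_t,v\rangle\le y^-M-w(M-\bar b\sqrt t)\le2\bar b\sqrt t,$$

and

$$\Lambda_{t+1}(Z',D')\le|Z'|^2\le L_t+2\langle Z_t,v\rangle+4w(c+w)\le L_t+4\bar b\sqrt t+16 .$$

In both cases, $\Lambda_{t+1}(Z',D')\le L_t+C\sqrt{t+1}$ with $C=4\bar b+16$.

Passing from $u'$ to $\bar u_{t+1}$ moves $Z'$ by at most $1/\ln(t+2)$ and lowers $D'$ by at most the same amount. Each change raises $\sqrt{\Lambda_{t+1}}$ by at most its own size. For the second change, this is seen by lowering $c$ accordingly. Therefore

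$$\sqrt{L_{t+1}}\le\sqrt{L_t+C\sqrt{t+1}}+\frac2{\ln(t+2)} .$$

Now use $L_0=0$ and the inequality $\sqrt{(p+q)^2+r}\le\sqrt{p^2+r}+q$ for $p,q,r\ge0$. By induction,

$$\sqrt{L_t}\le\sqrt C\,t^{3/4}+\sum_{\tau\le t}\frac2{\ln(\tau+1)} .$$

The right side is at most $3t/\ln t$ for all large $t$.

**Step 2**

In a binding period $D_t=0$, so $|Z_t|=\sqrt{L_t}$. The signed measure

$$\sigma_t=\frac1t\sum_{\tau\le t}(\bar u_t-u_\tau)\delta_{a_\tau}$$

then has total mass $h_t$, and

$$S(\sigma_t-h_t\nu)=-\frac{1-\kappa}t\langle Z_t,\psi(\cdot)\rangle .$$

Moreover, $\sigma_t-h_t\nu$ has total variation at most $3$. Hence, for every $g\in C(A)$ and all large binding $t$,

$$\Big|\int g\,d\sigma_t-h_t\int g\,d\nu\Big|\le\varepsilon_t(g):=3\inf_\zeta\Big\{\|g-S\zeta\|_\infty+\frac{|\zeta|(A)}{\ln t}\Big\},\tag{6}$$

where $\zeta$ ranges over finite signed measures. By richness, $\varepsilon_t(g)\to0$.

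Choose nonzero continuous functions $g_1,g_2,\ldots\ge0$ such that every nonempty open set contains the support of one of them. I require that

$$\varepsilon_t(g_j)/h_t\to0\quad\text{for every }j.\tag{7}$$

A constant sequence satisfies (7). To obtain a vanishing one, pick $t_1<t_2<\cdots$ with $\varepsilon_t(g_j)\le k^{-2}$ for $j\le k$ and $t\ge t_k$. Let $h'_t=1/k$ for $t_k\le t<t_{k+1}$, and $h'_t=1$ for $t<t_1$. Then

$$h_t=\frac1t\max_{\tau\le t}\tau h'_\tau$$

is admissible in (3), tends to zero and satisfies (7). It depends only on $A$ and $s$.

For $t\ge3$, $\varepsilon_t(g)\ge3\|g\|_\infty/\ln t$. Thus (7) also implies $h_t\ln t\to\infty$.

**Step 3**

Fix $\eta>0$ and a function $g=g_j$ supported in $\{\mu>\mu^*-\eta\}$. If $\bar u_t\le\mu^*-\eta$, then

$$\int g\,d\sigma_t\le\frac1t\sum_{\tau\le t}(\mu(a_\tau)-u_\tau)g(a_\tau).$$

By Azuma's inequality and the Borel–Cantelli lemma, the right side is almost surely $O(t^{-1/3})$, hence $o(h_t)$. But $\int g\,d\nu>0$ by (D). In view of (6) and (7), almost surely $\bar u_t>\mu^*-\eta$ in all sufficiently late binding periods.

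There are infinitely many binding periods, since $\bar u_t\le2$ and $\sum1/(t\ln(t+1))=\infty$. In all other periods the aspiration level rises. As $\eta$ was arbitrary, $\liminf\bar u_t\ge\mu^*$ almost surely.

Finally, $Y_t\ge\bar u_t-h_t$ by (3), and $Y_t-\frac1t\sum_{\tau\le t}\mu(a_\tau)\to0$ almost surely. Both parts follow. ∎

### Proof of Proposition 3

Suppose that $s$ permits learning. By Proposition 1 and Lemma 7, some probability measure $\nu$ has full support and constant potential. I show that the average of $S\nu$ along a segment in a facet increases when the segment is pushed inwards.

**Step 1**

If $f(r)=1$ for some $r>0$, then $\psi$ is locally constant and hence constant, contrary to $\int\psi\,d\nu=0$. Therefore

$$f(r)=f(\infty)+m([r,\infty))$$

for a finite positive measure $m$ that charges every interval $(0,\rho)$.

Apply an isometry so that $A\subset\{y:y^2\ge0\}$, with the origin in the relative interior of the facet on which the second coordinate $y^2$ vanishes. Put $p=2$ in the Euclidean case. Choose $\rho_0>0$ such that $\xi e_1+\varepsilon e_2\in A$ whenever $|\xi|\le2\rho_0$ and $0\le\varepsilon\le\rho_0$.

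Let $I_\varepsilon(y,\rho)$ be the length of

$$\{\xi\in[-2\rho_0,2\rho_0]:\ \|\xi e_1+\varepsilon e_2-y\|\le\rho\}.$$

Since $S\nu$ is constant, Fubini's theorem gives

$$\iint\frac{I_\varepsilon-I_0}\varepsilon\,d\nu(y)\,dm(\rho)=0.\tag{8}$$

**Step 2**

Up to endpoints, the set defining $I_\varepsilon$ is the intersection of $[-2\rho_0,2\rho_0]$ with an interval centered at $y^1$. This interval has half-length $(\rho^p-Q_\varepsilon)_+^{1/p}$, where

$$Q_\varepsilon=|y^2-\varepsilon|^p+\sum_{i\ge3}|y^i|^p\le Q_0+\varepsilon^p .$$

Consequently,

$$\frac{I_\varepsilon-I_0}\varepsilon\ge-\frac2\varepsilon\Big[(\rho^p-Q_0)_+^{1/p}-(\rho^p-Q_0-\varepsilon^p)_+^{1/p}\Big].$$

The right side is at least $-2$. Since $p>1$, it tends to zero as $\varepsilon\downarrow0$ for each $(y,\rho)$.

Choose $\rho_1\in(0,\rho_0)$ with $m((\rho_1,\rho_0))>0$. Let $\rho\in(\rho_1,\rho_0)$, and let $y$ be an interior point of $A$ with $\|y\|<\rho_1$. The interval is then not truncated, and

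$$\frac{I_\varepsilon-I_0}\varepsilon\to2|y^2|^{p-1}(\rho^p-Q_0)^{1/p-1}>0 .$$

These pairs $(y,\rho)$ have positive measure, because $\nu$ has full support. Fatou's lemma contradicts (8). ∎

### Proof of Proposition 4

If $\bar u_t>X_t$, then $U_t$ is a negative multiple of the potential of a probability measure. Place $A$ as in the preceding proof. It suffices to show that interior points of $A$ sufficiently close to the origin minimize no such potential.

Suppose otherwise. Then there are interior points $z_j\to0$ and probability measures $\pi_j$ such that $z_j$ minimizes $S\pi_j$ on $A$. Along a subsequence, $\pi_j$ converges weakly to some $\pi$. The potentials converge uniformly, so the origin minimizes $S\pi$.

The one-sided derivatives of $S\pi$ at the origin in the directions $\pm e_1$ are nonnegative, and their sum is $2f'(0)\pi(\{0\})$. Hence $f'(0)\pi(\{0\})=0$.

Write $z_j=x_j+\varepsilon_je_2$, where $\varepsilon_j>0$ and, for large $j$, $x_j$ lies in the facet. Put

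$$q_j(y)=\frac{f(\|z_j-y\|)-f(\|x_j-y\|)}{\varepsilon_j},\qquad q(y)=-f'(\|y\|)\frac{y\cdot e_2}{\|y\|}\ge0 .$$

Then $\int q_j\,d\pi_j\le0$, and $q_j\to q$ uniformly on $A$ outside each neighborhood of the origin. For $\|y\|\le\rho$ and large $j$, we have $|q_j(y)|\le\max_{[0,2\rho]}|f'|$.

Split the integral with a continuous cutoff that equals $1$ near the origin and vanishes for $\|y\|\ge\rho$. Letting $j\to\infty$ and then $\rho\to0$ gives

$$\int_{y\ne0}q\,d\pi\le|f'(0)|\,\pi(\{0\})=0 .$$

Since $q>0$ off the facet, $\pi$ is concentrated on the facet. But then $S\pi(\varepsilon e_2)<S\pi(0)$ for small $\varepsilon>0$, a contradiction. ∎

### Proof of Proposition 5

Assume $d\ge2$ and rescale the coordinates so that $\|e_i\|=1$. Step 1 shows that $\|e_i\pm e_j\|=2$ for $i\ne j$. Its choice of direction is related to the convex hull property in planar location theory (Wendell and Hurter 1973). Step 2 passes to $\mathbb R^d$.

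**Step 1**

Let $e=e_i$, $e'=\pm e_j$ and $v=e+e'$. Choose $r>0$ with $f'(r\|v\|)<0$. On the box

$$A=\{\xi e+\xi'e':\ 0\le\xi,\xi'\le2r\}$$

there is a probability measure $\nu$ with full support and constant potential. For $y\in A$, define

$$\partial_y(z)=\lim_{\varepsilon\downarrow0}\frac{\|y-\varepsilon z\|-\|y\|}\varepsilon .$$

By convexity of the norm, this limit exists and is subadditive in $z$. Also $\partial_0(z)=\|z\|$. Differentiating $S\nu$ at the origin, with dominated convergence, gives

$$\int f'(\|y\|)\,\partial_y(z)\,d\nu(y)=0\qquad\text{for }z\in\{e;e';v\}.\tag{9}$$

Let $y=\xi e+\xi'e'\ne0$ with $\xi\ge\xi'$. Then

$$y-\varepsilon v=\Big(1-\frac\varepsilon\xi\Big)y-\frac\varepsilon\xi(\xi-\xi')e' .$$

The case $\xi'\ge\xi$ is symmetric. In both cases the triangle inequality yields

$$\partial_y(v)\le-\frac{\|y\|-|\xi-\xi'|}{\max\{\xi;\xi'\}}\le0 .$$

For $z=v$, the integrand in (9) is therefore nonnegative at all $y\ne0$, and it is positive near $rv$. As $\nu$ has full support, it follows that

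$$f'(0)<0\quad\text{and}\quad\nu(\{0\})>0.\tag{10}$$

By (9),

$$\int f'(\|y\|)\,[\partial_y(e)+\partial_y(e')-\partial_y(v)]\,d\nu(y)=0 .$$

The integrand is nonpositive. By (10), the bracket vanishes at $y=0$, which means $\|v\|=2$.

**Step 2**

Take finitely many points $z_k\in\mathbb R^d$ and numbers $c_k$ with $\sum c_k=0$. By Lemma 7(ii), applied to a large box,

$$\sum_{k,l}c_kc_l\,[f(\varepsilon\|z_k-z_l\|)-1]\ge0 .$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $f'(0)<0$, this gives $\sum_{k,l}c_kc_l\|z_k-z_l\|\le0$.

A normed space satisfying all these inequalities is linearly isometric to a subspace of some $L^1$ (Bretagnolle, Dacunha-Castelle and Krivine 1966). Let $\varphi_i$ be the image of $e_i$. By Step 1, $|\varphi_i\pm\varphi_j|=|\varphi_i|+|\varphi_j|$ almost everywhere for both signs. Hence $\varphi_i\varphi_j=0$ almost everywhere for $i\ne j$, and $\|a\|=\sum_i|a^i|$. ∎

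### Proof of Proposition 6

Step 1 proves that (4) is sufficient. Steps 2 to 4 prove that it is necessary.

**Remark 1** For $\lambda>0$, the function $\exp(-\lambda\|\cdot\|_1)$ is the Fourier transform of a product of Cauchy densities, which is everywhere positive. It therefore gives positive energy to every nonzero signed measure. The same holds for any mixture over $\lambda\ge0$ that is not concentrated at $\lambda=0$.

**Step 1**

Let $s$ be given by (4). Rescaling coordinates and prejudices, assume $\lambda_i=1$ and $\alpha=0$.

Every nonempty compact $B\subset\mathbb R$ carries a finite positive measure $w_B$ with full support and constant potential. This fact and the use of products below are known from the theory of magnitude (see Leinster 2013).

To construct $w_B$, start with one half of Lebesgue measure on $\mathbb R$, whose potential is $1$. Replace the mass on each unbounded component of $\mathbb R\setminus B$ by mass $\frac12$ at its endpoint. Replace the mass on each bounded component, of length $\ell$, by mass $\frac12\tanh(\ell/2)$ at each endpoint. Direct integration shows that the potential on $B$ is unchanged. An open interval meeting $B$ either lies in $B$ or contains one of these endpoints, so $w_B$ has full support.

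Suppose that $s$ permits learning on $A$. Then some probability measure $\nu$ on $A$ has full support and constant potential. The measure $\nu\otimes w_B$ has the same two properties on $A\times B$. By Remark 1, Lemma 7(iii) and Proposition 1, $s$ permits learning on $A\times B$.

For the last assertion, consider a box and discard the coordinates that are constant on it. In the proof of Proposition 2, take each $g_j$ to be a product $\prod_i\chi_i(a^i)$ of nonnegative $C^2$ functions supported in the interiors of the sides. Then $g_j=S\zeta$, where $\zeta$ has density $\prod_i\frac12(\chi_i-\chi_i'')$. Thus $\varepsilon_t(g_j)=O(1/\ln t)$, and $h_t=1/\sqrt{\ln(t+2)}$ satisfies (7).

**Step 2**

Conversely, let learning survive the addition of attributes. By induction on $d$, $s$ permits learning on all boxes. Proposition 5, or Proposition 3 in the $\ell_p$ case, shows that the norm is $\ell_1$ after rescaling the coordinates.

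By Lemma 7(ii), the signed measure

$$(\delta_0-\delta_\eta)^{\otimes k}\otimes\big(\tfrac12\delta_0+\tfrac12\delta_{2r/n}\big)^{\otimes n}$$

has nonnegative energy for all $r,\eta\ge0$. This energy equals

$$2^k\sum_{j=0}^k(-1)^j\binom kj\,\mathbb E\,f\Big(j\eta+\frac{2r}nW_n\Big),$$

where $W_n$ is binomial with parameters $n$ and $\frac12$. Letting $n\to\infty$,

$$\sum_{j=0}^k(-1)^j\binom kj f(r+j\eta)\ge0 .$$

By Bernstein's theorem (Widder 1941, Chapter IV), a continuous function on $[0,\infty)$ that satisfies these inequalities for all $k,r,\eta$ is the Laplace transform of a positive measure. Thus

$$f(r)=\int_{[0,\infty)}e^{-\lambda r}\,dm(\lambda).$$

Here $m$ is a probability measure. It is not concentrated at $0$, so $f$ is strictly decreasing.

**Step 3**

For $n\ge3$, put

$$\theta(z)=(1-e^{-z})\big(1-(n-1)e^{-z}\big)$$

and

$$\Theta(r)=\int\theta(\lambda r)\,dm(\lambda)=1+(n-1)f(2r)-nf(r).$$

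Since $f(2)<f(1)$, we can fix $n$ so large that $\Theta(1)<0$. As $r\to\infty$, $\Theta(r)\to1-m(\{0\})>0$. Hence $\Theta$ has a largest zero $r_0>1$, and it is positive beyond $r_0$.

For $r>r_0$, consider the set of acts

$$A_r=\{0;re_1;\dots;re_n\}.$$

It consists of a status quo and $n$ alternatives, each of which changes one attribute. Put mass $\Theta(r)$ on the status quo and mass $1-f(r)$ on each alternative. The potential at an alternative minus the potential at the status quo is

$$(1-f(r))\,[1+(n-1)f(2r)-nf(r)-\Theta(r)]=0 .$$

By Remark 1, Lemma 7(iii) and Proposition 1, $s$ permits learning on $A_r$.

**Step 4**

By hypothesis, $s$ also permits learning on $A_r\times\{0;1\}$. A most diverse measure $\nu$ on this set therefore has full support and constant potential $\kappa$.

Let $\beta$ be the uniform distribution on the $2n$ acts $(re_i,0)$ and $(re_i,1)$. At each of them, its potential is

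$$E(\beta)=\frac1{2n}\big[1+f(1)+(n-1)\big(f(2r)+f(2r+1)\big)\big].$$

At each of the two remaining acts, its potential is $\frac12[f(r)+f(r+1)]$. If the second number exceeded the first, we would have

$$\kappa=\int S\nu\,d\beta=\int S\beta\,d\nu>E(\beta)\ge\kappa,$$

which is impossible. Therefore

$$\int\theta(\lambda r)(1+e^{-\lambda})\,dm(\lambda)\ge0\qquad\text{for all }r>r_0 .$$

Let $r\downarrow r_0$ and put $\lambda_0=\ln(n-1)/r_0$. Subtracting $(1+e^{-\lambda_0})\Theta(r_0)=0$ gives

$$\int\theta(\lambda r_0)\big(e^{-\lambda}-e^{-\lambda_0}\big)\,dm(\lambda)\ge0 .$$

The factor $\theta(\lambda r_0)$ is negative for $0<\lambda<\lambda_0$ and positive for $\lambda>\lambda_0$. The integrand thus vanishes at $0$ and $\lambda_0$ and is strictly negative elsewhere. It follows that $m$ is concentrated on $\{0;\lambda_0\}$. This is (4), with $\alpha=m(\{0\})$. ∎
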